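# Continuous Rank and von Neumann Dimension in the Hierarchy for Rank-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** At the second level of the hierarchy of Yu, Simnacher, Nguyen, and Gühne for rank-constrained semidefinite programs, the rank bound need not be an integer. We ask what this continuous rank measures. We extend it to all levels and show that it is monotone precisely along the Wallach set, so that ordinary monotonicity fails from level four on. Our main result identifies it with Murray–von Neumann dimension. If the entries of the unknown matrix are replaced by $s\times s$ blocks, then for every even level and all large $s$, the least accepted rank is exactly $s$ times the value of a tracial semidefinite program independent of $s$. These values increase to the least rank of a solution over a tracial von Neumann algebra. As an application, we characterize factorizable quantum channels through the hierarchy for mixed-unitary channels. We also solve that hierarchy for the Werner–Holevo family in odd dimension $d$: it excludes nothing below level $(d+1)/2$ and is exact from that level on.

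## I. Introduction

Hierarchies of semidefinite programs (SDPs) are a standard way to obtain certified bounds for nonconvex problems. Some treat the unknowns as numbers, as in polynomial optimization and entanglement detection [2,3]. Others treat them as operators of unspecified dimension, as in the study of quantum correlations [4]. Rank constraints lie between the two, because the dimension itself is what one wants to bound.

Yu, Simnacher, Nguyen, and Gühne [1] constructed a complete hierarchy of the first kind for rank-constrained SDPs. After removing a unitary symmetry from its second level, they noticed that the rank bound $k$ remains only as a coefficient. They proved that the feasible set of this level grows with the real number $k$, and called $k$ a continuous rank. Their analysis does not say whether this notion survives at higher levels, or whether it is the rank of anything.

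In this paper, we answer both questions. The continuous rank has a natural extension to every level, but it can be increased only by amounts in the Wallach set. It is the rank of an operator over a von Neumann algebra, in the following sense. When a problem is amplified by turning its entries into large blocks, each even level has exactly the same value, per unit block size, as the corresponding level of a noncommutative tracial hierarchy. The commuting hierarchy contains a vast number of further constraints on individual matrix entries, and none of them improves the bound.

We apply this to two examples from Ref. [1]. For mixed-unitary channels, we obtain a characterization of factorizability that complements a theorem of Haagerup and Musat [5]. We also find the exact level needed for the Werner–Holevo channels of Ref. [6]. For orthonormal representations of graphs, we identify the second level with Szegedy's number and give examples that need linearly many levels.

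Several ingredients come from earlier work. Tracial hierarchies and their von Neumann limits were developed in Refs. [7–10]. Passing from a commuting relaxation to a tracial one is easy, and our contribution is the exact converse in finite dimension. Continuing a count to noninteger values is the idea behind the lower bounds of Grigoriev and Laurent [11,12], made systematic by Potechin [13]. Tensor calculus in noninteger dimension, and the negative norms it produces, are known from Deligne categories [14,15]. The closest recent result on matrix equations is due to Kunisky and Yu [16]. They determine the sum-of-squares degree needed to refute $XY^T=A$, and find that analogous statements about orthonormal vectors have proofs of degree four. Our Theorem 6 gives an exact level, linear in the dimension, for a system whose unknown is unitary.

Section II defines the continuous rank and states the general theorems. Section III treats the examples, and Sec. IV lists open problems. The proofs are given in the appendices.

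## II. Continuous rank and von Neumann dimension

We work over the complex numbers and study feasibility, since an objective can be handled by prescribing its value. A problem $\mathcal I$ asks for an $n\times n$ matrix with

$$\rho\ge0,\qquad \sum_{i,j}M^l_{ij}\rho_{ij}=y_l\quad(l=0,1,\dots),\qquad \operatorname{rank}\rho\le k. \tag{1}$$

The finitely many $M^l$ are Hermitian, the $y_l$ are real, and the constraint $l=0$ is $\operatorname{Tr}\rho=1$. We assume that a solution exists for $k=n$, and denote the least rank of a solution by $r(\mathcal I)$.

### A. The hierarchy at real rank

Write $\rho=\varphi\varphi^\dagger$ with $\varphi\in\mathbb C^{n\times k}$. Level $N$ of Ref. [1] looks for a state $\Phi$ on the symmetric subspace that imitates $|\varphi\rangle\langle\varphi|^{\otimes N}$. We always include positivity of all partial transposes.

The level is then feasible if and only if the constraints admit a *pseudo-expectation of order $N$*. This is a linear functional $L$ on polynomials of degree at most $2N$ in $\varphi,\bar\varphi$ such that $L(1)=1$ and $L(|f|^2)\ge0$ for $\deg f\le N$. It *satisfies* a constraint $h=0$ if $L(hg)=0$ whenever $\deg h+\deg g\le 2N$.

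To free $k$ from being an integer, we avoid coordinates on $\mathbb C^k$. Let $\varphi_1,\dots,\varphi_n$ be the rows of $\varphi$. Consider tensors with $a$ upper and $b$ lower indices that are products of three kinds of factors: vectors $\varphi_i$ with one upper index, vectors $\bar\varphi_j$ with one lower index, and Kronecker symbols $\delta$ with one of each. A *covariant of type $(a,b)$* is a formal linear combination of such tensors whose coefficients are polynomials in $\rho$. In its degree, $\varphi_i$ and $\bar\varphi_j$ count once and $\rho_{ij}$ counts twice.

The inner product $\langle T,T'\rangle_k$ of two covariants is computed by contracting indices. It is a polynomial in $\rho$ and $k$, because each closed loop of Kronecker symbols gives a factor $k$.

For $N\ge2$ and real $k>0$, we say that level $N$ *accepts $\mathcal I$ at rank $k$* if there is a linear functional $L$ on polynomials of degree at most $N$ in $\rho$ that has $L(1)=1$, satisfies the linear constraints, and obeys

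$$L\langle T,T\rangle_k\ge0\qquad\text{whenever }\deg T\le N\text{ and }a+b\le N. \tag{2}$$

The infimum of the accepted ranks is denoted by $\kappa_N(\mathcal I)$. This definition extends the original one; see Appendix A for the proof.

**Lemma 1.** *For integer $k$, level $N$ accepts $\mathcal I$ at rank $k$ if and only if level $N$ of Ref. [1], with all partial transposes positive, is feasible.*

It also extends the continuous rank of Ref. [1]. For $N=2$, put $\Psi=L(\rho\otimes\rho)$ and let $V$ be the swap operator. Then Eq. (2) becomes

$$\Psi\ge0,\qquad k\,\Psi^{T_A}\ge(V\Psi)^{T_A}\ge0. \tag{3}$$

For $k>1$ this is the symmetry-reduced program of Ref. [1], whose variables are related to ours by $\Psi=k^2\Phi_I+k\Phi_V$.

### B. Monotonicity and the Wallach set

Enlarging the rank from $k$ to $k+t$ amounts to adjoining an unused space of dimension $t$. Its $j$-th exterior power has dimension $\binom tj$, which can be negative. The numbers $\binom t1,\dots,\binom tm$ are all nonnegative precisely when $t$ lies in the Wallach set [17]

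$$W_m=\{0,1,\dots,m-1\}\cup(m-1,\infty).$$

This is the only obstruction; see Appendix B for the proof.

**Theorem 2.** *Let $m=\lfloor N/2\rfloor$.*

*(i) If level $N$ accepts $\mathcal I$ at rank $k$, then $k\in W_m$, and it also accepts $\mathcal I$ at rank $k+t$ for every $t\in W_m$.*

*(ii) If the linear constraints fix $\rho$ to be a state of rank $r$, then level $N$ accepts at rank $k$ if and only if $k-r\in W_m$.*

Thus the monotonicity found in Ref. [1] persists at level three and fails at level four. There, a pure state is accepted at ranks $1$ and $2$ but rejected at rank $3/2$. In particular, slightly increasing $k$ to guard against numerical errors is safe only at levels two and three.

Part (i) also shows that, for large $N$, every accepted $k\le n$ is an integer. The completeness theorem of Ref. [1] then gives $\kappa_N(\mathcal I)=r(\mathcal I)$ for large $N$. Noninteger values can therefore persist only when the rank is large compared with the level, and we turn to this regime next.

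### C. Amplified problems

The *amplification* $\mathcal I_s$ is obtained from Eq. (1) by letting each $\rho_{ij}$ be an $s\times s$ block and replacing $y_l$ by $y_l\mathbb 1_s$. After dividing by $s$, it is again of the form (1). In a problem about orthogonal vectors, amplification replaces each vector by an $s$-dimensional subspace.

The blocks can equally be taken from a von Neumann algebra $\mathcal M$ with a faithful normal tracial state $\operatorname{tr}$. A positive $\rho\in M_n(\mathcal M)$ then has the Murray–von Neumann rank $(\operatorname{Tr}\otimes\operatorname{tr})(\operatorname{supp}\rho)$, which is a real number. Let $r_{\rm vN}(\mathcal I)$ be the infimum of this rank over all $\mathcal M$ and all solutions of $\sum M^l_{ij}\rho_{ij}=y_l\mathbb 1$.

This quantity has its own hierarchy, in the style of Refs. [7,9]. Let $\mathcal P$ be the $*$-algebra freely generated by projections $p_1,p_2$ with sum $\mathbb 1$ and letters $x_i=p_1x_ip_2$. The letters stand for the $s\times k$ blocks of $\varphi$. A basis of $\mathcal P$ is given by the *words*: $p_1$, $p_2$, and the products in which letters $x_i$ and $x_j^\dagger$ alternate. The degree of a word is its number of letters.

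A *tracial functional of order $N$* is a linear functional $\tau$ on elements of degree at most $2N$ with

$$\tau(p_1)=1,\qquad\tau(uv)=\tau(vu),\qquad \tau(u^\dagger u)\ge0\quad(\deg u\le N).$$

It satisfies a relation $h=0$ if $\tau(hw)=0$ whenever $\deg h+\deg w\le2N$. Define

$$\theta_N(\mathcal I)=\inf\Big\{\tau(p_2)\ \Big|\ \tau\text{ has order }N\text{ and satisfies }\sum_{i,j}M^l_{ij}x_ix_j^\dagger=y_lp_1\text{ for all }l\Big\}. \tag{4}$$

This SDP has matrices of size $O(n^N)$ and does not involve $s$. We can now state the main result; see Appendix C for the proof.

**Theorem 3.** *Let $N\ge2$ be even. Then $\kappa_N(\mathcal I_s)\ge s\,\theta_N(\mathcal I)$ for every $s$, and*

$$\kappa_N(\mathcal I_s)=s\,\theta_N(\mathcal I)\qquad\text{for all sufficiently large }s,$$

*with the infimum attained. Moreover, $\theta_N(\mathcal I)$ increases to $r_{\rm vN}(\mathcal I)$ as $N\to\infty$.*

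The idea is to declare that traces of words in the blocks $X_i$ of $\varphi$ do not fluctuate:

$$L_s\Big(\prod_j\operatorname{Tr}w_j(X)\Big)=\prod_j s\,\tau(w_j). \tag{5}$$

Together with unitary invariance, this determines all moments of the matrix entries. The resulting functional satisfies the constraints exactly. Its positivity reduces to that of a matrix indexed by permutations, whose diagonal blocks dominate once their null vectors have been removed.

Theorem 3 also describes the original hierarchy with integer ranks. By Theorem 2, for large $s$ the least accepted integer lies in $[s\theta_N,\ s\theta_N+N/2)$. An odd level lies between its two even neighbors. Finally, the two orders of limits have different meanings. With $N$ running through even numbers,

$$\lim_{N\to\infty}\lim_{s\to\infty}\frac{\kappa_N(\mathcal I_s)}{s}=r_{\rm vN}(\mathcal I),\qquad \lim_{s\to\infty}\lim_{N\to\infty}\frac{\kappa_N(\mathcal I_s)}{s}=\lim_{s\to\infty}\frac{r(\mathcal I_s)}{s}. \tag{6}$$

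The last limit exists because $r(\mathcal I_s)$ is subadditive.

When $\tau$ comes from matrices, the threshold in $s$ is explicit and linear in $N$. In this case the hierarchy accepts a fractional number of copies of a solution.

**Theorem 4.** *If $\mathcal I_d$ has a solution of rank $r$, then level $N$ accepts $\mathcal I_s$ at rank $rs/d$ whenever $s/d>N-1$.*

## III. Examples

### A. Mixed-unitary and factorizable channels

Let $\mathcal C$ be a unital channel on $d\times d$ matrices. Reference [1] tests whether $\mathcal C$ is a mixture of unitary channels. Level $N$ of this test accepts $\mathcal C$ if there is a pseudo-expectation of order $N$ in the entries of a matrix $U$ that satisfies $UU^\dagger=U^\dagger U=\mathbb 1$ and gives $L(UBU^\dagger)=\mathcal C(B)$ for all $B$.

The channel is *factorizable* if $\mathcal C(B)=(\mathrm{id}\otimes\operatorname{tr})[u(B\otimes\mathbb 1)u^\dagger]$ for a unitary $u\in M_d(\mathcal M)$ over some tracial von Neumann algebra [5]. The corresponding tracial program has letters $x_{ij}$ and asks for a functional that satisfies

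$$\sum_jx_{ij}x_{i'j}^\dagger=\delta_{ii'}p_1,\qquad\sum_ix_{ij}^\dagger x_{ij'}=\delta_{jj'}p_2, \tag{7}$$

and has $\tau(x_{ij}x_{i'j'}^\dagger)=\langle i|\mathcal C(|j\rangle\langle j'|)|i'\rangle$. Let $\mathcal D_s(B)=\operatorname{Tr}(B)\mathbb 1_s/s$ be the completely depolarizing channel. The following is proved in Appendix D.

**Theorem 5.** *For every $N\ge2$, the following are equivalent:*

*(a) Level $N$ accepts $\mathcal C\otimes\mathcal D_s$ for some $s$.*

*(b) Level $N$ accepts $\mathcal C\otimes\mathcal D_s$ for all sufficiently large $s$.*

*(c) The tracial program of order $N$ is feasible.*

*These conditions hold for all $N$ if and only if $\mathcal C$ is factorizable.*

Haagerup and Musat showed that the Connes embedding problem has a positive answer if and only if, for every factorizable $\mathcal C$, the completely bounded distance from $\mathcal C\otimes\mathcal D_s$ to the mixed-unitary channels tends to zero [5, Theorems 3.6 and 3.7]. The answer is negative [18]. Hence there is a channel for which this distance does not tend to zero, although each level accepts $\mathcal C\otimes\mathcal D_s$ for all but finitely many $s$.

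### B. The Werner–Holevo family

The standard examples of unital channels that are not mixed-unitary belong to the family

$$\mathcal W_p(B)=p\,\frac{\operatorname{Tr}(B)\mathbb 1-B^T}{d-1}+(1-p)\,\frac{\operatorname{Tr}(B)\mathbb 1+B^T}{d+1},\qquad0\le p\le1.$$

For odd $d$, Mendl and Wolf proved that $\mathcal W_p$ is mixed-unitary if and only if $p\le1-1/d$ [6]. At $p=1$, the obstruction is that an antisymmetric unitary consists of $d/2$ blocks of size two. The hierarchy tolerates this half-integer up to a sharp threshold; see Appendix E for the proof.

**Theorem 6.** *Let $d\ge3$ be odd. Every level $N\le(d-1)/2$ accepts $\mathcal W_p$ for all $p\in[0,1]$. Every level $N\ge(d+1)/2$ accepts $\mathcal W_p$ if and only if $p\le1-1/d$.*

Thus the second level decides the whole family for qutrits and detects none of it in odd dimension $d\ge5$. The jump is a matrix counterpart of the known behavior for the cut polytope [12,19].

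### C. Orthonormal representations

Suppose that $\rho_{ii}=1$, up to normalization, and that $\rho_{ij}=0$ for prescribed pairs. After averaging over the phases of the vectors, the second level depends only on $K_{ij}=L|\rho_{ij}|^2$. Equation (3) then reduces to

$$K_{ii}=1,\qquad K_{ij}\ge0,\qquad K_{ij}=0\text{ on the prescribed pairs},\qquad kK-\mathbb J\text{ positive semidefinite},$$

where $\mathbb J$ is the all-ones matrix. The least such $k$ is Szegedy's strengthening of the Lovász number [20]. This explains the improvement over the Lovász number observed in Ref. [1] for a graph on eleven vertices.

For higher levels, take two pentagons of vectors. Neighbors within a pentagon must be orthogonal, and the two pentagons must be orthogonal to each other. Coordinate subspaces solve $\mathcal I_2$ with rank $10$. By Theorem 4, every level $N\le(s+1)/2$ accepts $\mathcal I_s$ at rank $5s$.

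For odd $s$, however, the true rank is at least $5s+1$. Indeed, let the subspaces $E_1,\dots,E_5$ of one pentagon span a space of dimension $k$. Both $E_1$ and $E_3$ are orthogonal to $E_2$, so $\dim(E_1\cap E_3)\ge3s-k$. This intersection is orthogonal to $E_4\oplus E_5$, which gives $k\ge5s/2$ for each pentagon.

### D. Nonlocal games

Known results on nonlocal games show that the two limits in Eq. (6) can be far apart.

**Corollary 7.** *For every $C$ there is a problem $\mathcal I$ with $r(\mathcal I_s)\ge Cs$ for all $s$, although for every $N$ one has $\kappa_N(\mathcal I_s)\le s$ for all large $s$.*

*Proof.* There is a synchronous game with a perfect commuting-operator strategy and entangled value below one [18]. Such a strategy consists of projective measurements $\{E_{qa}\}_a$ in a tracial von Neumann algebra, with $E_{qa}E_{q'a'}=0$ for all losing answers [8]. The entangled value stays below one when the two questions are drawn independently and uniformly from the question set $Q$. Under parallel repetition it tends to zero [21], so we may assume that it is at most $C^{-2}$.

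Index $\rho$ by the pairs $(q,a)$. Require $\sum_a\rho_{qa,qa}=1/|Q|$ for each $q$, and $\rho_{qa,q'a'}=0$ for losing answers. The solution $\rho_{qa,q'a'}=E_{qa}E_{q'a'}/|Q|$ shows that $r_{\rm vN}\le1$, and Theorem 3 gives the bound on $\kappa_N$.

Now factor a rank-$k$ solution of $\mathcal I_s$ into blocks $X_{qa}$, and let $F_{qa}$ be the support projection of $X_{qa}^\dagger X_{qa}$. Projections belonging to losing answers are orthogonal. In particular, $F_q=\sum_aF_{qa}$ is a projection, and its rank is at least $s$. Complete these measurements arbitrarily and use them, with their transposes, on a maximally entangled state of dimension $k$. The winning probability is at least $\operatorname{Tr}(\bar F^2)/k\ge(s/k)^2$, where $\bar F$ is the average of the $F_q$. Hence $k\ge Cs$. ∎

## IV. Conclusion

The continuous rank of Ref. [1] extends to every level, is monotone along the Wallach set, and measures von Neumann dimension on amplified problems. For such problems a small tracial SDP gives the same bound as the much larger commuting one. Obstructions that come from divisibility can require a level proportional to the dimension.

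Three questions remain. We have no general bound on the threshold for $s$ in Theorem 3. We do not know whether the exact equality also holds at odd levels. Finally, we have not treated real matrices, where perfect matchings should replace permutations.

## Appendix A: Proof of Lemma 1

We first relate states to pseudo-expectations. Given $L$, the operator $\Phi=L(|\varphi\rangle\langle\varphi|^{\otimes N})$ meets all conditions of level $N$.

Given $\Phi$, define $L$ on monomials of bidegree $(j,j)$ in $(\varphi,\bar\varphi)$ by the $j$-party marginal, and set it to zero on other monomials. The parts of a polynomial $f$ with different degree differences are then orthogonal. Each part can be made bihomogeneous by multiplying its terms by powers of $\operatorname{Tr}\varphi\varphi^\dagger$. Its squared norm is then an expectation value of a partial transpose of $\Phi$ or of a marginal of $\Phi$, and so is nonnegative.

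We use the fundamental theorems of invariant theory [22,23] in the following forms.

- Invariant tensors of a unitary group are spanned by complete contractions of indices.
- The $U(k)$-invariant polynomials in $\varphi,\bar\varphi$ are the polynomials in $\rho$, modulo the ideal of $(k+1)$-minors.
- For $s\ge N$, products of traces of words in generic $s\times s$ matrices, of total degree at most $N$, have no linear relations beyond cyclicity and reordering of factors.

We also use a standard consequence of Schur's lemma.

**Lemma 8.** *Let $\beta$ be an invariant Hermitian form on a finite-dimensional representation $\mathcal V$ of a compact group. Take a family of unitary representations $\mathcal H$ such that the dual of each irreducible constituent of $\mathcal V$ occurs in one of them. Suppose that $\sum_\mu\beta(T_\mu,T_\mu)\ge0$ for every invariant $\sum_\mu T_\mu\otimes e_\mu\in\mathcal V\otimes\mathcal H$, where $e_\mu$ is an orthonormal basis. Then $\beta\ge0$.*

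*Proof.* Different isotypic components are $\beta$-orthogonal. On each of them, $\beta$ is the tensor product of an inner product with a form on the multiplicity space. The hypothesis makes the latter form nonnegative. ∎

For integer $k$, a pseudo-expectation clearly restricts to a functional obeying Eq. (2). Conversely, suppose that $L$ obeys Eq. (2) and vanishes on multiples of the $(k+1)$-minors. Averaging over $U(k)$ extends $L$ to polynomials in $\varphi,\bar\varphi$ and preserves the constraints. Lemma 8, applied with the tensor spaces of type $(a,b)$ for $a+b\le N$, shows that the extension is nonnegative on squares.

It remains to prove that the vanishing on minors is automatic. We may assume $N,n\ge k+1$. For $I\subset\{1,\dots,n\}$ with $|I|=k-1$, let $\varphi_I$ be the exterior product of the corresponding rows, and set

$$T_I=\sum_l\iota_l(\varphi_l\wedge\varphi_I\wedge\delta).$$

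The exterior product acts on upper indices, and $\iota_l$ is the interior product with $\bar\varphi_l$. The covariant $T_I$ has type $(k,1)$ and degree $k+1$, and it vanishes identically in dimension $k$.

Therefore $\sum_I\langle T_I,T_I\rangle_k$ is a $U(n)$-invariant form of degree $k+1$ in $\rho$ that vanishes on matrices of rank at most $k$. It must equal $c\,e_{k+1}(\rho)$, where $e_{k+1}$ is the elementary symmetric function of the eigenvalues.

To find the sign of $c$, take $\varphi_1,\dots,\varphi_{k+1}$ orthonormal in $\mathbb C^K$ and the other rows zero. For $I\subset\{1,\dots,k+1\}$ one gets $T_I=\varphi_I\wedge(2\delta-P)$, where $P$ projects onto the span of the rows. Its squared norm is a positive constant times $2+4(K-k-1)$. This polynomial in $K$ equals $-2$ at $K=k$. Hence $c<0$, and Eq. (2) gives $L(e_{k+1})\le0$.

On the other hand, type $(N,0)$ in Eq. (2) gives $L(\rho^{\otimes N})\ge0$. The trace of this operator against the antisymmetrizer on $k+1$ factors is $L(e_{k+1})$. The antisymmetrizer must therefore annihilate it, which says that $L$ vanishes on all multiples of the minors. ∎

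## Appendix B: Proof of Theorem 2

Let $c(\pi)$ be the number of cycles of a permutation. The matrix

$$\big[t^{c(\pi^{-1}\sigma)}\big]_{\pi,\sigma\in S_j} \tag{B1}$$

has eigenvalues $\prod_{(a,b)\in\lambda}(t+b-a)$, where $\lambda$ runs over Young diagrams with $j$ boxes and $(a,b)$ denotes row and column [24, Sec. 2.1]. It is positive semidefinite for $t\in W_m$ and $j\le m$.

First let $k\ge n$ and $t\geq1$ be integers, and place the $\varphi_i$ in the first summand of $\mathbb C^k\oplus\mathbb C^t$. For a covariant $T$, consider the components in which exactly the upper positions $I$ and the lower positions $J$ take values in $\mathbb C^t$. Only terms whose Kronecker symbols join $I$ bijectively to $J$ contribute. Collect the terms belonging to a bijection $\pi$, delete those symbols, and call the result $T_{I,J,\pi}$. Then

$$\langle T,T\rangle_{k+t}=\sum_{I,J}\sum_{\pi,\sigma}t^{c(\pi^{-1}\sigma)}\langle T_{I,J,\pi},T_{I,J,\sigma}\rangle_k. \tag{B2}$$

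Both sides are polynomials in $k$, $t$, and $\rho$, so the identity holds for all real $k$ and $t$.

Suppose that $L$ obeys Eq. (2) at rank $k$, and let $t\in W_m$. Since $|I|=|J|\le m$, applying $L$ to an inner sum of Eq. (B2) gives the sum of the entries of a Schur product of two positive semidefinite matrices. Thus $L$ obeys Eq. (2) at rank $k+t$.

For $j\le m$, the antisymmetrized $j$-th tensor power of $\delta$ has type $(j,j)$ and squared norm $\binom kj$. Hence $k\in W_m$, which completes (i).

In (ii), the constraints force $L$ to be evaluation at the given state $\rho_0$. This functional is accepted at rank $r$, so (i) gives sufficiency. For necessity, let $P=\varphi^\dagger\rho_0^+\varphi$, where $\rho_0^+$ is the pseudoinverse. The antisymmetrized $j$-th power of $\delta-P$ has type $(j,j)$ and degree $2j$. At $\rho_0$ its squared norm is $\binom{k-r}j$ for integers $k\ge r$, and hence for all real $k$. Equation (2) now forces $k-r\in W_m$. ∎

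## Appendix C: Proof of Theorems 3 and 4

For a tracial functional of order $N$, write $\|u\|^2=\tau(u^\dagger u)$. The Cauchy–Schwarz inequality holds in degree at most $N$, and $\|u^\dagger\|=\|u\|$. Also $\tau(w^\dagger)=\overline{\tau(w)}$, and $\tau$ vanishes on words of odd degree.

Call $u$ *null* if $\deg u\le N$ and $\|u\|=0$. Call $\tau$ *regular* if every null $u$ satisfies

$$\tau(u^\dagger w)=0\qquad\text{whenever }\deg u+\deg w\le2N.$$

Cauchy–Schwarz gives this only for $\deg w\le N$. The evenness of $N$ supplies the rest.

**Lemma 9.** *Let $N\ge2$ be even and let $\tau$ satisfy $\sum_ix_ix_i^\dagger=p_1$. Then $\tau$ is regular, and $|\tau(w)|\le\tau(p_2)$ for all words of positive degree.*

*Proof.* We have

$$\|x_i^\dagger u\|\le\|u\|\quad(\deg u\le N-1),\qquad\|x_iu\|\le\|u\|\quad(\deg u\le N-2). \tag{C1}$$

The first bound follows from $\sum_i\|x_i^\dagger u\|^2=\|p_1u\|^2$. The second follows from $\|x_iu\|^2\le\|u\|\,\|x_i^\dagger x_iu\|\le\|u\|\,\|x_iu\|$. Taking adjoints gives the corresponding bounds for right multiplication.

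Let $u$ be null. Its components $p_aup_b$ are null, so we may assume that $u$ and the word $w$ lie in the same subspace $p_a\mathcal Pp_b$. We use induction on $\deg w$. The case $\deg w\le N$ is Cauchy–Schwarz. Otherwise $\deg u\le N-1$, and there are two cases.

- Suppose that $\deg u\le N-2$ or that $w$ begins with some $x_i$. Write $w=yw'$ with $y$ a single letter or its adjoint. By Eq. (C1), $y^\dagger u$ is null, so $\tau(u^\dagger w)=\tau((y^\dagger u)^\dagger w')=0$.
- Otherwise $u$ has the odd degree $N-1$ and lies in $p_2\mathcal Pp_1$. Then $w=w'x_i^\dagger$ and $ux_i$ is null, so $\tau(u^\dagger w)=\tau((ux_i)^\dagger w')=0$.

For the bound, take a word of degree $2j$ with $1\le j\le N$. Rotate it into the form $u^\dagger v$, where $u=up_2$ and $v=vp_2$ are words of degree $j$. If $j=N$, both begin with some $x_i^\dagger$, because $N$ is even. Removing letters from the left by Eq. (C1) gives $\|u\|,\|v\|\le\|p_2\|$. ∎

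Consequently, for even $N$ the infimum in Eq. (4) is attained. It is positive, since $1=\sum_i\tau(x_i^\dagger x_i)\le n\tau(p_2)$.

Now let $\tau$ be any tracial functional of order $N$ with $\tau(p_2)>0$. Take an integer $s\ge N$ and put $k=s\tau(p_2)$. Split $\varphi$ into blocks $X_i$ of $s$ rows each. Traces of words in the $X_i$ are polynomials in the blocks $\rho_{ij}=X_iX_j^\dagger$, with the conventions $\operatorname{Tr}p_1=s$ and $\operatorname{Tr}p_2=k$.

Define $L_s$ by averaging over $U(s)$ and then applying Eq. (5). This is well defined because $s\ge N$. Equation (5) also holds when some $w_j$ is $p_1$ or $p_2$.

If $\tau$ satisfies a relation $h\in p_1\mathcal Pp_1$, then $L_s$ satisfies it entrywise. Indeed, the average of $h(X)_{\alpha\beta}\,g$ is a combination of terms $\operatorname{Tr}(hw)\prod_j\operatorname{Tr}w_j$ with $\deg w\le\deg g$, and $L_s$ annihilates each of them.

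**Lemma 10.** *The functional $L_s$ obeys Eq. (2) at rank $k=s\tau(p_2)$ in each of the following cases:*

*(a) $\tau$ is regular and $s$ is sufficiently large.*

*(b) $\tau(w)=\operatorname{Tr}w(Z)/d$ for matrices $Z_i\in\mathbb C^{d\times r}$, and $s/d>N-1$.*

*Proof.* The covariants of a fixed type and of degree at most $N$ form a representation of $U(s)$, on which $L_s\langle\cdot,\cdot\rangle_k$ is an invariant Hermitian form. Its constituents occur in tensor spaces with at most $N$ indices. By Lemma 8, it suffices to test invariant expressions $T$ with at most $N$ free indices of dimension $s$, in addition to the at most $N$ free indices of formal dimension $k$.

Such an expression is a combination of complete contractions. Each contraction is a product of traces and of open strands. A strand is a word joining a free row index to a free column index, and a bare Kronecker symbol counts as $p_1$ or $p_2$. There are $\nu\le N$ strands. By Eq. (5), the trace factors may be replaced by their numerical values.

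Numbering the free row and column indices, we can therefore write

$$T=\sum_{\pi\in S_\nu}V_\pi z_\pi,$$

where $V_\pi$ permutes tensor factors and $z_\pi\in\mathcal P^{\otimes\nu}$ has total degree at most $N$. Contracting $T$ with its adjoint produces one trace for each cycle. Hence the quantity to be tested is

$$\sum_{\pi,\sigma\in S_\nu}s^{c(\pi^{-1}\sigma)}\,Q_{\pi^{-1}\sigma}(z_\pi,z_\sigma), \tag{C2}$$

where, for product tensors $u=u_1\otimes\cdots\otimes u_\nu$ and $v=v_1\otimes\cdots\otimes v_\nu$,

$$Q_\gamma(u,v)=\prod_{\text{cycles }(i_1\dots i_j)\text{ of }\gamma}\tau\big(v_{i_1}u_{i_1}^\dagger\cdots v_{i_j}u_{i_j}^\dagger\big).$$

The forms $Q_\gamma$ do not depend on $s$.

For (a), apply Gram–Schmidt to the words of degree at most $N$ in order of increasing degree, keeping the null vectors. This gives an orthogonal basis whose members of degree at most $j$ span all elements of degree at most $j$. Their tensor products of total degree at most $N$ form a basis for the possible $z_\pi$. This basis is orthogonal for $Q_{\rm id}(u,v)=\prod_i\tau(u_i^\dagger v_i)$.

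If a basis tensor has a null factor, regularity annihilates the cycle containing that factor. The tensor therefore lies in the kernel of every $Q_\gamma$, in either argument, and can be discarded. On the span of the remaining tensors, $Q_{\rm id}$ is positive definite.

Since $c(\gamma)\le\nu-1$ for $\gamma\ne\rm id$, expression (C2) divided by $s^\nu$ is the positive definite form $\sum_\pi Q_{\rm id}(z_\pi,z_\pi)$ plus a form of size $O(1/s)$. The underlying space is finite-dimensional and independent of $s$. Thus (C2) is nonnegative for large $s$.

For (b), expression (C2) equals

$$\sum_{\pi,\sigma}(s/d)^{c(\pi^{-1}\sigma)}\operatorname{Tr}\big[(V_\pi z_\pi(Z))^\dagger V_\sigma z_\sigma(Z)\big].$$

The traces form a Gram matrix, and the matrix (B1) is positive semidefinite at $t=s/d$. The Schur product theorem completes the proof. ∎

*Proof of Theorem 4.* Factor the solution of $\mathcal I_d$ as $\rho_{ij}=Z_iZ_j^\dagger$ and apply Lemma 10(b). The hypothesis implies $s\ge N$. ∎

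*Proof of Theorem 3.* Suppose that $L$ accepts $\mathcal I_s$ at rank $k$. Define $\tau(w)=L(\operatorname{Tr}w(X))/s$ on words of even degree, and $\tau(w)=0$ on the others. This functional is tracial, satisfies the relations, and has $\tau(p_2)=k/s$. Each $\operatorname{Tr}(u^\dagger u)$ is a sum of squared norms of covariants with $a+b\le2$, so $\tau$ is positive. Hence $k\ge s\theta_N$.

Conversely, an optimal $\tau$ is regular by Lemma 9. By Lemma 10(a), the rank $s\theta_N$ is accepted for all large $s$.

It remains to identify the limit of the nondecreasing sequence $\theta_N$. Given a solution $\rho\in M_n(\mathcal M)$, work in $M_{n+1}(\mathcal M)$ with matrix units $e_{ij}$ indexed from zero. Take $p_1=e_{00}$, $p_2=\operatorname{supp}\rho$, and $x_i=e_{0i}\rho^{1/2}$. The trace $\operatorname{Tr}\otimes\operatorname{tr}$ is then feasible in Eq. (4) at every order, so $\theta_N\le r_{\rm vN}$.

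By Lemma 9, the optimal functionals of even order have a subsequence converging on every word. The limit is a positive trace $\tau$ on $\mathcal P$ with $\tau(p_2)=\lim\theta_N$. By Eq. (C1), the letters act as contractions in its GNS representation. They generate, together with $p_1$ and $p_2$, a von Neumann algebra $\mathcal N$ with a faithful normal finite trace, in which the relations hold.

Thus $\rho=(x_ix_j^\dagger)$ is a solution over $p_1\mathcal Np_1$. Its support is Murray–von Neumann equivalent to the support of $\sum_ix_i^\dagger x_i$, which lies below $p_2$. Hence $r_{\rm vN}\le\lim\theta_N$. ∎

## Appendix D: Proof of Theorem 5

Write $U=(X_{ij})$ with blocks of size $s\times s$. If (a) holds, then $\tau=L(\operatorname{Tr}\,\cdot\,)/s$ proves (c). Clearly (b) implies (a).

Assume (c). The relations (7) give $\tau(p_2)=1$, and they make both bounds in Eq. (C1) valid for $\deg u\le N-1$. The first case in the proof of Lemma 9 then always applies, so $\tau$ is regular for either parity of $N$.

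For large $s$, Lemma 10 gives a functional obeying Eq. (2) at rank $k=s\ge N$. As in Appendix A, it extends to a pseudo-expectation $L$ in the entries of $U$ that is invariant under $U(s)\times U(s)$. Averaging over both groups turns any multiple of an entry of either relation $h$ in Eq. (7) into a combination of terms $\operatorname{Tr}(hw)\prod_j\operatorname{Tr}w_j$. Thus $L$ satisfies both unitarity constraints. Invariance also gives

$$L(X_{ij}BX_{i'j'}^\dagger)=\tau(x_{ij}x_{i'j'}^\dagger)\,\mathcal D_s(B).$$

The channel of $L$ is therefore $\mathcal C\otimes\mathcal D_s$, which proves (b).

A factorization of $\mathcal C$ gives (c) at every order, by placing the entries of $u$ in an off-diagonal corner of $M_2(\mathcal M)$. Conversely, suppose that (c) holds for all $N$. The limiting argument of Appendix C realizes Eq. (7) and the prescribed second moments in a finite von Neumann algebra $\mathcal N$.

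Summing the diagonal relations in Eq. (7) shows that $p_1$ and $p_2$ have the same center-valued trace. Hence there is $v\in\mathcal N$ with $v^\dagger v=p_1$ and $vv^\dagger=p_2$. The matrix $u=(x_{ij}v)$ is a unitary over $p_1\mathcal Np_1$ that factorizes $\mathcal C$. ∎

## Appendix E: Proof of Theorem 6

Write $d=2m+1$. By Youla's normal form [25], every antisymmetric $d\times d$ matrix can be written as

$$A=\sum_{i=1}^m\sqrt{a_i}\,\big(f_if_i'^{\,T}-f_i'f_i^{\,T}\big), \tag{E1}$$

with $a_i\ge0$ and orthonormal vectors $f_i,f_i'$.

### 1. Levels $N\le m$

Let $U(d)$ act on antisymmetric matrices by $A\mapsto gAg^T$. The invariant polynomials in $A,\bar A$ are generated by $t_j=\operatorname{Tr}(AA^\dagger)^j$. By Eq. (E1), $t_1,\dots,t_m$ are algebraically independent. We may therefore define $L$ in degree at most $2N$ by averaging and then substituting $t_j=d$. We also put $t_0=d$.

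The average of any multiple of an entry of $AA^\dagger-\mathbb 1$ is a combination of invariant multiples of $t_{j+1}-t_j$. Thus $L$ satisfies $AA^\dagger=\mathbb 1$. It also satisfies $A^\dagger A=\mathbb 1$, which is the complex conjugate equation.

By Lemma 8, positivity need only be checked on equivariant tensors with $2\nu\le2N$ free indices. Up to invariant factors, these are spanned by perfect matchings of the indices in which each pair is joined by an alternating product of $A$ and $\bar A$, possibly empty. The inner product of two such tensors is a product of one $t_j$ for each loop, with a sign independent of $d$. Applying $L$ gives $\pm d^{\#\text{loops}}$.

In even dimension, the same signed monomial is the actual inner product at $A=J$, the standard symplectic matrix. Applying the unitary $J$ to all lower indices then turns every strand into $\pm J$. So, up to repetitions and sign changes of the vectors, our Gram matrix is the polynomial continuation of the Gram matrix of the standard symplectic invariants.

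The eigenvalues of that matrix are

$$\prod_{(i,j)\in\lambda}(d-2i+j+1),$$

where $\lambda$ runs over Young diagrams with $\nu$ boxes [24, Lemma 2.3 and Eq. (2.14)]. Every factor is at least $d-2\nu+2>0$. Hence $L$ is a pseudo-expectation.

Invariance and $L(t_1)=d$ give

$$L(A_{ij}\bar A_{i'j'})=\frac{\delta_{ii'}\delta_{jj'}-\delta_{ij'}\delta_{ji'}}{d-1}.$$

Taking $U=A$ shows that level $N$ accepts $\mathcal W_1$. It also accepts the mixed-unitary channel $\mathcal W_0$, and hence every $\mathcal W_p$ by convexity.

### 2. Levels $N\ge m+1$

Let $L$ be a pseudo-expectation of order $m+1$ satisfying $UU^\dagger=U^\dagger U=\mathbb 1$. Put

$$A=\tfrac12(U-U^T),\qquad S=\tfrac12(U+U^T),\qquad B=\mathbb 1-AA^\dagger.$$

The entries of $B-SS^\dagger$ are linear combinations of the constraints. We will show that

$$\Delta=m-\tfrac12\operatorname{Tr}AA^\dagger$$

satisfies $L(\Delta)\ge0$.

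In the exterior algebra of $\mathbb C^d$, let $\omega=\sum_{i<j}A_{ij}e_i\wedge e_j$ and $\psi_j=\omega^{\wedge j}/j!$. Let $\widehat B$ be the extension of $B$ as a derivation. Define

$$R_j=\big\|(\Delta-\tfrac12\widehat B)\psi_j\big\|^2,\qquad F_j=\tfrac12\langle\psi_j,\widehat B\psi_j\rangle.$$

The polynomial $R_j$ is a sum of squared moduli of polynomials of degree at most $j+2$. Hence $L(R_j)\ge0$ for $j\le m-1$.

For $j\le m$, the constraints allow us to replace $B$ by $SS^\dagger$ in $L(F_j)$. This turns $F_j$ into $\frac12\sum_l\|c_l\psi_j\|^2$, where $c_l$ is the interior product with the conjugate of column $l$ of $S$. The components of $c_l\psi_j$ have degree $j+1$, so $L(F_j)\ge0$.

We now evaluate these polynomials using Eq. (E1). For $I\subset\{1,\dots,m\}$, put

$$a_I=\prod_{i\in I}a_i,\qquad\beta_I=\sum_{i\notin I}(1-a_i).$$

Then $\Delta=\beta_\emptyset$. The vector $\psi_j$ has orthogonal components of squared norm $a_I$, indexed by $|I|=j$, on which $\frac12\widehat B$ acts as $\sum_{i\in I}(1-a_i)$. Therefore

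$$R_j=\sum_{|I|=j}a_I\beta_I^2,\qquad F_j=\sum_{|I|=j}a_I\sum_{i\in I}(1-a_i).$$

Set $G_j=\sum_{|I|=j}a_I\beta_I$. In $R_j$, expand one factor as $\beta_I=m-j-\sum_{i\notin I}a_i$, and use $\beta_I=\beta_{I\cup\{i\}}+1-a_i$ in the other factor. This gives

$$R_j+F_{j+1}=(m-j)G_j-(j+1)G_{j+1}.$$

Divide by $(m-j)\binom mj=(j+1)\binom m{j+1}$ and sum over $j$. The right side telescopes, with $G_0=\Delta$ and $G_m=0$, so

$$\Delta=\sum_{j=0}^{m-1}\frac{R_j+F_{j+1}}{(m-j)\binom mj}. \tag{E2}$$

This holds for every antisymmetric $A$ and is thus a polynomial identity. It follows that $L(\operatorname{Tr}AA^\dagger)\le d-1$.

If the channel of $L$ is $\mathcal W_p$, its second moments give $L(\operatorname{Tr}AA^\dagger)=pd$. Hence $p\le1-1/d$. Conversely, these channels are mixed-unitary [6] and are accepted at every level. ∎
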